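\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Global Convergence of Softmax Policy Gradient:\\
A Short Proof and the Role of the Start Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient ascent on a tabular softmax policy converges to the optimal value of a
discounted Markov decision process, although the objective is not concave and
its supremum is typically approached only at infinity. This theorem of Agarwal,
Kakade, Lee and Mahajan underlies later convergence rates, and its proof is a
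long case analysis of the limiting behavior of the parameters. We give a
self-contained proof of about a page, valid for every constant step size. It
follows $e^{-\theta}$ in place of $\theta$. In these coordinates all actions at
a state share one effective step size, up to bounded factors, and conservation
of the sum of the parameters forces these step sizes to have an infinite sum.
An action with a positive limiting advantage would then drive $e^{-\theta}$
below zero. A few more lines answer a question left open with the original
theorem: if the start distribution lacks full support, the values still converge
to the optimum at every reachable state.
\end{abstract}

\section{Introduction}

Policy gradient methods \citep{williams1992,sutton1999} improve a parameterized
policy by following the gradient of its value. Their most basic instance uses
exact gradients, no regularization, and a softmax policy with one parameter, or
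\emph{logit}, for each state and action. \citet[Theorem~5.1]{agarwal2021} proved
that this method is globally convergent. If the start distribution $\mu$ is
strictly positive and the step size satisfies $0<\eta\le(1-\gamma)^3/8$, then
the value of every state tends to its optimum.\footnote{Numbering refers to the
arXiv version. That paper has several principal results. Our subject is this
one, which has the most involved of its convergence proofs. We do not revisit
its bounds for projected, regularized or natural gradient methods.}

The obstacle to proving this is that the gradient is small near every
deterministic policy, good or bad. The original proof sorts the actions by the
sign of their limiting advantage, and subdivides those with limit zero by
comparison with a hypothetical improving action. It then determines which logits
diverge, and in which direction, until a contradiction appears. We show that
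this classification is unnecessary.

\subsection{Our Contributions}

\paragraph{A short proof:}
Theorem~\ref{thm:main} is the original theorem with the upper bound on $\eta$
removed. The initialization is arbitrary and ties between actions are allowed.
The proof has two steps. The first is the known fact that the values increase at
every state. The second, Lemma~\ref{lem:key}, replaces the rest of the original
argument by summing a single identity twice. No convergence result from
optimization is used, and the two standard formulas that we need are proved in
Appendix~\ref{app:setting}. Table~\ref{table:compare} compares the two proofs.

\paragraph{Arbitrary start distributions:}
\citet[Remark~5.1]{agarwal2021} ask whether global convergence survives when
$\mu$ is not strictly positive. Theorem~\ref{thm:reach} shows that it does at
every state reachable from $\mu$. In particular, the objective being ascended
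always converges to its global optimum.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.4cm}|p{5.6cm}|p{4.7cm}|}
\hline
\textbf{Ingredient} & \textbf{\citet{agarwal2021}} & \textbf{This paper}\\ \hline
Monotone values & from smoothness, for small $\eta$ & from signs, for every $\eta$\\ \hline
Gradient tends to zero & from Hessian bounds & not needed\\ \hline
Classification of actions & four classes & not needed\\ \hline
Divergence of logits & analyzed class by class & not needed\\ \hline
Conserved sum of logits & used & used\\ \hline
Supporting lemmas & eleven (C.2--C.12), in addition to the smoothness lemmas & two\\ \hline
\end{tabular}
\caption{\textbf{Ingredients of the Two Proofs:} Neither count includes the
gradient formula or the performance difference lemma.}
\label{table:compare}
\end{table}

\section{Related Work}
\label{sec:related}

We begin with exact gradients. Apart from the original proof, the closest work
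is that of \citet{laroche2021}. They prove monotone improvement for all step
sizes, and convergence to the optimum whenever the weights with which each state
is updated have an infinite sum. To do so they rework the two steps of the
original proof that rely on smoothness. One of these shows that actions with
nonzero limiting advantage lose their probability, a step that our proof does
not need. \citet{liu2024} also bound the improvement at each state without
smoothness, and obtain an $O(1/t)$ rate for every constant step size. Thus
neither Lemma~\ref{lem:monotone} nor the removal of the step size restriction is
new here.

The earlier $O(1/t)$ rate of \citet{mei2020} takes the asymptotic theorem as an
input, and \citet{klein2024} carry its original case analysis over to finite
horizons. More recently, \citet{wang2026} prove convergence for a family of
bandit algorithms that includes softmax policy gradient, by tracking the logits
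of the actions above and below the limiting reward. \citet{mei2026} treat a
gated variant of the update, assuming a unique optimal policy.

Several of our ingredients appear in earlier work. Conservation of the sum of
the logits is already used by \citet[Lemma~C.7]{agarwal2021}. For stochastic
bandits, \citet[Lemma~3]{lattimore2026} pairs it with a lower bound on the
logits, and \citet{mei2023} exploit the fact that action probabilities cannot
decay faster than order $1/t$. What we have not seen elsewhere is the argument
of Lemma~\ref{lem:key}, which obtains optimality directly from the divergence of
one series involving the softmax normalizer.

Our second theorem has a stochastic precedent. \citet{robertson2025} show that
REINFORCE samples every action infinitely often and converges in finite-horizon
MDPs with any constant step size. Lemma~\ref{lem:explore} is a deterministic,
discounted counterpart of their exploration property. Its first step, that an
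action with summable probabilities has a bounded logit, follows
\citet[Lemma~1]{mei2024}. Finally, \citet{laroche2021} read the necessity of
their infinite-sum condition as a negative answer to the question about $\mu$.
Remark~\ref{rem:sharp} explains how this fits with Theorem~\ref{thm:reach}.

\section{Setting}
\label{sec:setting}

Consider a Markov decision process (MDP) with finite sets $\Scal$ of states and
$\Acal$ of actions, transition probabilities $P(s'|s,a)$, rewards
$r(s,a)\in[0,1]$ and discount $\gamma\in[0,1)$. A policy $\pi$ generates a
trajectory by $a_k\sim\pi(\cdot|s_k)$ and $s_{k+1}\sim P(\cdot|s_k,a_k)$. Write
\[
V^\pi(s):=\E\Big[\sum_{k\ge0}\gamma^k r(s_k,a_k)\,\Big|\,\pi,\ s_0=s\Big],
\qquad V^\star(s):=\sup_\pi V^\pi(s),
\]
and $V(\mu):=\sum_s\mu(s)V(s)$ for a distribution $\mu$ on $\Scal$. For any
function $f:\Scal\to\R$, put
\[
A_f(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)f(s')-f(s).
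\]
The advantage function of $\pi$ is $A^\pi:=A_{V^\pi}$. It satisfies
\begin{equation}\label{eq:adv}
|A^\pi(s,a)|\le\frac1{1-\gamma},\qquad \sum_a\pi(a|s)A^\pi(s,a)=0 .
\end{equation}
The bound holds because $A^\pi(s,a)$ is a difference of two numbers in
$[0,1/(1-\gamma)]$, and the equality is the Bellman equation for $V^\pi$.

\paragraph{The performance difference lemma.}
We use the identity of \citet{kakade2002} with an arbitrary function in place of
the second value function.

\begin{lemma}[Performance difference]\label{lem:pd}
For every policy $\pi$, function $f:\Scal\to\R$ and state $s$,
\[
V^\pi(s)-f(s)=\E\Big[\sum_{k\ge0}\gamma^kA_f(s_k,a_k)\,\Big|\,\pi,\ s_0=s\Big].
\]
\end{lemma}

\paragraph{Softmax policies and their gradients.}
For $\theta\in\R^{\Scal\times\Acal}$ let
$\pi_\theta(a|s):=e^{\theta_{s,a}}/\sum_b e^{\theta_{s,b}}$. The discounted
visitation distribution of a policy $\pi$ is
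\[
d^\pi_\mu(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid\pi,\ s_0\sim\mu).
\]
Note that $(1-\gamma)\mu(s)\le d^\pi_\mu(s)\le1$. The policy gradient theorem
\citep{sutton1999} specializes as follows.

\begin{lemma}[Softmax gradient]\label{lem:grad}
For all $\theta$, $s$ and $a$,
\[
\frac{\partial V^{\pi_\theta}(\mu)}{\partial\theta_{s,a}}
=\frac{d^{\pi_\theta}_\mu(s)}{1-\gamma}\,\pi_\theta(a|s)A^{\pi_\theta}(s,a).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:setting}.

\paragraph{Notation.}
We study gradient ascent on $\theta\mapsto V^{\pi_\theta}(\mu)$ with step size
$\eta>0$. Its iterates are $\theta^{(t)}$, and $\pi^{(t)}$, $V^{(t)}$, $A^{(t)}$
and $d^{(t)}$ are the corresponding policy, value, advantage and visitation
distribution from $\mu$. Define
\[
\eta_t(s):=\frac{\eta\,d^{(t)}(s)}{1-\gamma}\in\Big[\eta\mu(s),\frac{\eta}{1-\gamma}\Big],
\qquad Z_t(s):=\sum_a e^{\theta^{(t)}_{s,a}} .
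\]
By Lemma~\ref{lem:grad}, the algorithm is
\begin{equation}\label{eq:update}
\theta^{(t+1)}_{s,a}=\theta^{(t)}_{s,a}+g_t(s,a),\qquad
g_t(s,a):=\eta_t(s)\,\pi^{(t)}(a|s)\,A^{(t)}(s,a).
\end{equation}
By \eqref{eq:adv}, the increments are bounded and preserve the sum of the logits
at each state:
\begin{equation}\label{eq:increments}
|g_t(s,a)|\le G:=\frac{\eta}{(1-\gamma)^2},\qquad \sum_a g_t(s,a)=0 .
\end{equation}

\section{Warmup: Gradient Flow}
\label{sec:warmup}

This section is motivation only, and the proofs do not rely on it. Fix a state
and drop it from the notation. In continuous time, \eqref{eq:update} becomes
$\dot\theta_a=\eta_t\,e^{\theta_a}A^{(t)}(a)/Z_t$. The factor $e^{\theta_a}$
makes different actions learn at very different speeds. Dividing by it gives
\[
\frac{d}{dt}\,e^{-\theta_a}=-\frac{\eta_t}{Z_t}\,A^{(t)}(a),
\]
in which the coefficient $\eta_t/Z_t$ is the same for all actions.

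Suppose $\eta_t$ is bounded away from zero. If $\int\eta_t/Z_t\,dt$ were finite,
no logit could approach $-\infty$. As the sum of the logits is constant, none
could approach $+\infty$ either. Then $Z_t$ would be bounded, and the integral
would be infinite after all. So the integral diverges, and since $e^{-\theta_a}$
stays positive, $A^{(t)}(a)$ cannot have a positive limit. In discrete time, the
chain rule is replaced by the mean value theorem.

\section{Softmax Gradient Ascent}
\label{sec:softmax}

We first prove the theorem of \citet{agarwal2021}, and then remove its
assumption on $\mu$.

\subsection{Global Convergence, with a Positive Start Distribution}

\begin{theorem}[Global convergence]\label{thm:main}
Suppose $\mu(s)>0$ for all $s$. For every $\eta>0$ and every
$\theta^{(0)}\in\R^{\Scal\times\Acal}$, the iterates \eqref{eq:update} satisfy
$V^{(t)}(s)\to V^\star(s)$ for all $s$.
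\end{theorem}

The proof uses two lemmas, neither of which assumes that $\mu$ is positive.

\begin{lemma}[Monotone values]\label{lem:monotone}
For all $t$ and $s$, we have $V^{(t+1)}(s)\ge V^{(t)}(s)$.
\end{lemma}

\begin{proof}
Since $g_t(s,a)$ is a nonnegative multiple of $A^{(t)}(s,a)$, we have
$e^{g_t(s,a)}A^{(t)}(s,a)\ge A^{(t)}(s,a)$ whatever the sign of the advantage.
Hence, at every state,
\begin{align*}
\sum_a\pi^{(t+1)}(a|s)A^{(t)}(s,a)
&=\frac{Z_t(s)}{Z_{t+1}(s)}\sum_a\pi^{(t)}(a|s)\,e^{g_t(s,a)}A^{(t)}(s,a)\\
&\ge\frac{Z_t(s)}{Z_{t+1}(s)}\sum_a\pi^{(t)}(a|s)A^{(t)}(s,a)=0 .
\end{align*}
Now apply Lemma~\ref{lem:pd} with $\pi=\pi^{(t+1)}$ and $f=V^{(t)}$.
\end{proof}

It follows that $V^{(t)}$ increases to a limit $V^{(\infty)}\le V^\star$, and so
$A^{(t)}$ converges to $A^{(\infty)}:=A_{V^{(\infty)}}$.

\begin{lemma}[No positive limiting advantage]\label{lem:key}
Let $s$ be a state with $\sum_t\eta_t(s)=\infty$. Then
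\[
\text{\rm(i)}\quad\sum_t\frac{\eta_t(s)}{Z_t(s)}=\infty,
\qquad\qquad
\text{\rm(ii)}\quad A^{(\infty)}(s,a)\le0\ \text{ for all }a.
\]
\end{lemma}

\begin{proof}
If $|g|\le G$, the mean value theorem gives $1-e^{-g}=cg$ for some
$c\in[e^{-G},e^G]$. Take $g=g_t(s,a)$ and multiply by $e^{-\theta^{(t)}_{s,a}}$.
Because $e^{-\theta^{(t)}_{s,a}}\pi^{(t)}(a|s)=1/Z_t(s)$, we obtain
\begin{equation}\label{eq:key}
e^{-\theta^{(t)}_{s,a}}-e^{-\theta^{(t+1)}_{s,a}}
=c_t(s,a)\,\frac{\eta_t(s)}{Z_t(s)}\,A^{(t)}(s,a),
\qquad e^{-G}\le c_t(s,a)\le e^G .
\end{equation}

(i) Suppose the series converges. The advantages are bounded, so summing
\eqref{eq:key} over $t$ shows that $e^{-\theta^{(t)}_{s,a}}$ is bounded in $t$
for every $a$. Thus all logits at $s$ are bounded below. Their sum is constant
by \eqref{eq:increments}, so they are also bounded above, and
$\bar Z:=\sup_tZ_t(s)$ is finite. But then
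$\sum_t\eta_t(s)/Z_t(s)\ge\sum_t\eta_t(s)/\bar Z=\infty$, a contradiction.

(ii) Suppose $A^{(\infty)}(s,a)>0$. Choose $\delta>0$ and $T$ such that
$A^{(t)}(s,a)\ge\delta$ for all $t\ge T$. For every $N>T$, summing
\eqref{eq:key} gives
\[
e^{-\theta^{(T)}_{s,a}}\ \ge\ e^{-\theta^{(T)}_{s,a}}-e^{-\theta^{(N)}_{s,a}}
\ \ge\ e^{-G}\delta\sum_{t=T}^{N-1}\frac{\eta_t(s)}{Z_t(s)} .
\]
Letting $N\to\infty$ contradicts (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eta_t(s)\ge\eta\mu(s)>0$, Lemma~\ref{lem:key} applies at every state,
so $A^{(\infty)}\le0$. Lemma~\ref{lem:pd} with $f=V^{(\infty)}$ then gives
$V^\pi\le V^{(\infty)}$ for every policy $\pi$. Hence $V^{(\infty)}=V^\star$.
\end{proof}

\begin{remark}[Why no case analysis is needed]
Much of the original proof deals with actions for which $A^{(\infty)}(s,a)=0$.
Their advantages need not have an eventual sign, so their logits need not be
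monotone. Part (i) uses only a bound on $|A^{(t)}|$ and treats these actions
like all others. Part (ii) involves a single action.
\end{remark}

\begin{remark}[Other state weights]
The two lemmas use only that the weights $\eta_t(s)$ are nonnegative and
bounded. The proof therefore also covers varying step sizes and off-policy
weights, provided they are bounded and have an infinite sum at each state. This
is the bounded case of the sufficient condition of
\citet[Theorem~2]{laroche2021} for softmax policies. Their statement has no
boundedness assumption, whereas we need one for \eqref{eq:key}.
\end{remark}

\subsection{Global Convergence, with an Arbitrary Start Distribution}

If $\mu(s)=0$, the policy may learn to avoid $s$, and $\eta_t(s)$ may tend to
zero. We show that it cannot do so fast enough to be summable, unless $s$ cannot
be reached at all.

\begin{definition}[Reachable states]
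Let $\Scal_\mu$ be the smallest set of states that contains the support of $\mu$
and that contains $s'$ whenever $\gamma P(s'|s,a)>0$ for some $s\in\Scal_\mu$
and $a\in\Acal$.
\end{definition}

\begin{theorem}[Global convergence on reachable states]\label{thm:reach}
For every distribution $\mu$, every $\eta>0$ and every $\theta^{(0)}$, the
iterates \eqref{eq:update} satisfy $V^{(t)}(s)\to V^\star(s)$ for all
$s\in\Scal_\mu$. In particular, $V^{(t)}(\mu)\to V^\star(\mu)$.
\end{theorem}

We need one more consequence of Lemma~\ref{lem:key}(i).

\begin{lemma}[Every action receives infinite weight]\label{lem:explore}
If $\sum_t\eta_t(s)=\infty$, then $\sum_t\eta_t(s)\pi^{(t)}(a|s)=\infty$ for
every action $a$.
\end{lemma}

\begin{proof}
Suppose the second series converges for some $a$. Then
$\sum_t|g_t(s,a)|<\infty$ by \eqref{eq:adv} and \eqref{eq:update}, so
$\theta^{(t)}_{s,a}$ is bounded in $t$. Therefore
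\[
\sum_t\frac{\eta_t(s)}{Z_t(s)}
=\sum_te^{-\theta^{(t)}_{s,a}}\,\eta_t(s)\pi^{(t)}(a|s)<\infty,
\]
contrary to Lemma~\ref{lem:key}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Under any policy $\pi$, and for all $s,a,s'$, we have
$\Pr(s_{k+1}=s')\ge\Pr(s_k=s)\,\pi(a|s)P(s'|s,a)$. Taking $\pi=\pi^{(t)}$ and
$s_0\sim\mu$, multiplying by $\eta\gamma^{k+1}$ and summing over $k\ge0$ yields
\[
\eta_t(s')\ge\gamma P(s'|s,a)\,\eta_t(s)\,\pi^{(t)}(a|s).
\]
By Lemma~\ref{lem:explore}, the property $\sum_t\eta_t(s)=\infty$ thus passes
from $s$ to $s'$ whenever $\gamma P(s'|s,a)>0$ for some $a$. It holds on the
support of $\mu$, and hence on all of $\Scal_\mu$. Lemma~\ref{lem:key}(ii) now
gives $A^{(\infty)}\le0$ on $\Scal_\mu\times\Acal$.

Fix $s\in\Scal_\mu$ and any policy $\pi$. If $\gamma>0$, a trajectory from $s$
stays in $\Scal_\mu$ almost surely. If $\gamma=0$, only its first step counts.
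In both cases Lemma~\ref{lem:pd} with $f=V^{(\infty)}$ gives
$V^\pi(s)\le V^{(\infty)}(s)$. Hence $V^{(\infty)}(s)=V^\star(s)$.
\end{proof}

\begin{remark}[Unreachable states]\label{rem:sharp}
The restriction to $\Scal_\mu$ cannot be dropped. Outside this set
$\eta_t(s)=0$, so the logits never move. An unreachable absorbing state whose
two actions have rewards $0$ and $1$ keeps its suboptimal initial value forever.
The necessity result of \citet{laroche2021} concerns weights that have a finite
sum at some state. The proof above shows that exact on-policy gradient ascent
with a constant step size produces such weights only at unreachable states, so
the two theorems are compatible.
\end{remark}

\section{Discussion}

Global convergence of softmax policy gradient follows from three properties of
the update. Values increase, the logits at each state have a constant sum, and
the variables $e^{-\theta_{s,a}}$ share the effective step size
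$\eta_t(s)/Z_t(s)$ up to bounded factors. The same properties give every
reachable state an infinite total weight, so coverage by the start distribution
is not needed in the limit.

The argument is asymptotic and gives no rate. No polynomial bound is possible in
general, as the method can take exponential time even from a uniform start
distribution \citep{li2023}. It would be interesting to determine how much
slower it can be when $\mu$ is concentrated on one state. Another question is
whether a martingale version of \eqref{eq:key} shortens the convergence proofs
for sampled gradients.

\appendix
\section{Proofs for Section~\ref{sec:setting}}
\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:pd}]
Conditioning on $(s_k,a_k)$ shows that
\[
\E[\gamma^kA_f(s_k,a_k)]
=\E[\gamma^kr(s_k,a_k)]+\E[\gamma^{k+1}f(s_{k+1})-\gamma^kf(s_k)] .
\]
Sum over $k\ge0$. The first terms add up to $V^\pi(s)$. The second terms
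telescope to $-f(s)$, since $f$ is bounded and $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Apply Lemma~\ref{lem:pd} with $\pi=\pi_{\theta'}$ and $f=V^{\pi_\theta}$, and
average the start state over $\mu$:
\[
V^{\pi_{\theta'}}(\mu)-V^{\pi_\theta}(\mu)
=\frac1{1-\gamma}\sum_s d^{\pi_{\theta'}}_\mu(s)\sum_b\pi_{\theta'}(b|s)A^{\pi_\theta}(s,b).
\]
As a row vector,
$d^{\pi_{\theta'}}_\mu=(1-\gamma)\mu^\top(I-\gamma P_{\theta'})^{-1}$, where
$P_{\theta'}$ is the state transition matrix of $\pi_{\theta'}$. It is therefore
differentiable in $\theta'$. Differentiate the display with respect to
$\theta'_{s,a}$ at $\theta'=\theta$. Every inner sum vanishes there by
\eqref{eq:adv}, so the derivative of $d^{\pi_{\theta'}}_\mu$ contributes
nothing. Only the inner sum at state $s$ depends on $\theta'_{s,a}$, and its
derivative is
\[
\sum_b\pi_\theta(b|s)\big(\mathbf 1[b=a]-\pi_\theta(a|s)\big)A^{\pi_\theta}(s,b)
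=\pi_\theta(a|s)A^{\pi_\theta}(s,a),
\]
again by \eqref{eq:adv}.
\end{proof}

\end{document}
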